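\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{The Price of Adaptedness in Elementary Approximations\\
with Applications to Non-Markovian Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
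\maketitle

\begin{abstract}
We compare two $L^p$-approximations, $1\le p<\infty$, of a progressive
metric-space-valued process by processes having at most $N$ paths. One may
anticipate the future, and the other is elementary and adapted. Suppose that
the first has error $N^{-\alpha}$. If the process has a moment of order
$q>p$, the second achieves the error $N^{-\alpha(q-p)/(2q-p)+o(1)}$. With a
moment of order $p$ only, it achieves $(\log N)^{-\alpha+o(1)}$. Real-valued
examples show that both exponents are optimal for all values of the
parameters. Thus adaptedness can square the number of paths needed for a
bounded process, and can exponentiate it under the hypotheses of a recent
approximation theorem of Mirzaei and Qiu. When $q>p$, logarithmic rates are
preserved up to a power of $\log\log N$, and some such power is necessary.

The squaring already occurs for the standard Poisson process, for which we
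find the exact logarithmic asymptotics. We also consider a scalar stochastic
integral whose random volatility has a fourth moment and $L^2$-quantization
exponent $\alpha$. For its approximation by Lipschitz equations with $N$
elementary coefficient scenarios, the worst-case exponent of the state error
is exactly $\alpha/3$.
\end{abstract}

\section{Introduction}

This paper concerns progressively measurable processes with values in an
arbitrary metric space,
\[
  X\colon(\Omega\times[0,1],\mathrm{Prog},\PP\otimes dt)\to(\Y,d),
\]
and two ways of approximating them in $L^p(\PP\otimes dt)$ with finitely many
paths. In the first, one fixes $N$ deterministic paths and selects the nearest
after seeing the whole trajectory. The least error, $e_N(X)$, is the
functional quantization error. In the second, one uses an elementary adapted
process with at most $N$ paths, that is, a scenario tree with at most $N$
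leaves. We write $a_N(X)$ for its least error; see
Section~\ref{sec:definitions}.

Let $X$ be strongly measurable with a finite moment of order $p$.
Approximation by simple functions \cite[Lemma~2.5]{MQ}, applied in path
space, gives $e_N(X)\to0$. Mirzaei and Qiu \cite[Theorem~4.5]{MQ} construct
elementary adapted approximations under the same hypotheses, so that
$a_N(X)\to0$ as well, and use them to approximate control problems. We ask
how far this passage from simple to adapted approximation can be made
quantitative: what does the decay of $e_N$ imply about that of $a_N$?

Our answer is summarized below. The upper bounds come from
Theorems~\ref{thm:first} and~\ref{thm:second} and
Corollary~\ref{cor:log}, and the lower bounds from
Examples~\ref{ex:power}, \ref{ex:endpoint}, and~\ref{ex:log}. Here $\|X\|_q$
is the $L^q(\PP\otimes dt)$-norm of the distance to a base point, and
\[
  \chi=\frac{q-p}{2q-p}\quad(p<q<\infty),\qquad \chi=\frac12\quad(q=\infty).
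\]

\begin{theorem}\label{thm:main}
Let $1\le p<\infty$, $p<q\le\infty$, and $\alpha>0$. Let $X$ be a progressive
process on any filtered probability space, with values in any metric space.
The following hold as $N\to\infty$.
\begin{enumerate}[(i)]
\item If $\|X\|_q<\infty$ and $e_N(X)\le N^{-\alpha+o(1)}$, then
\[
  a_N(X)\le N^{-\alpha\chi+o(1)}.
\]
Some real-valued predictable process in $L^q$ has $e_N=N^{-\alpha+o(1)}$ and
$a_N=N^{-\alpha\chi+o(1)}$.
\item If $\|X\|_p<\infty$ and $e_N(X)\le N^{-\alpha+o(1)}$, then
\[
  a_N(X)\le(\log N)^{-\alpha+o(1)}.
\]
Some real-valued predictable process in $L^p$ has $e_N=O(N^{-\alpha})$ and
$a_N\ge c(\log N)^{-\alpha}$ with $c>0$.
\item If $\|X\|_q<\infty$ and $e_N(X)=O((\log N)^{-\alpha})$, then
\[
  a_N(X)=O\bigl((\log\log N)^{1+2\alpha}(\log N)^{-\alpha}\bigr).
\]
Some bounded real-valued predictable process has
$e_N=O((\log N)^{-\alpha})$ and
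$a_N\ge c(\log\log N)^{\alpha}(\log N)^{-\alpha}$ with $c>0$.
\end{enumerate}
\end{theorem}
\noindent
Assertion~(i) identifies the exact worst-case loss of exponent, which depends
only on $q/p$. Its upper bound is a consequence of the interpolation
inequality
\[
  a_{2N}(X)\le25\,(\log_2N)^3\,\|X\|_q^{1-\chi}\,e_N(X)^{\chi},
  \qquad N\ge2.
\]
Assertion~(ii) treats precisely the integrability assumed in
\cite[Theorem~4.5]{MQ}. It shows that no version of that theorem preserves
power rates, even with a smaller exponent: the number of paths may have to
grow exponentially. Assertion~(iii) concerns the scale typical of diffusions
and many other infinite-dimensional processes. There the exponent survives,
but the order of the error need not. We do not determine the optimal power of
$\log\log N$, which lies between $\alpha$ and $1+2\alpha$.

The lower bounds have a common cause. An anticipating approximation knows
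whether a rare event will occur, and on that event it can afford to describe
the early part of the path coarsely. An adapted approximation has already
described the early part accurately when the event occurs, and it must then
continue each of these descriptions in every relevant way. The same mechanism
operates for a classical process. Theorem~\ref{thm:poisson} shows that, if
$\mathsf N(\varepsilon)$ paths are needed to approximate the standard Poisson
process within $\varepsilon$, then an elementary approximation adapted to its
natural filtration needs exactly $\mathsf N(\varepsilon)^{2+o(1)}$ paths.

The numbers $e_N$ have been studied extensively; see
\cite{GL,HY1,LP}. For the Poisson process, Luschgy and Pag\`es \cite{LP}
obtained an upper bound, and Aurzada, Dereich, Scheutzow, and Vormoor
\cite{ADSV} found the logarithmic asymptotics. On the adapted side, Heitsch
and R\"omisch \cite{HR} construct scenario trees from finite families of
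paths, Pflug and Pichler \cite{PP} bound the number of leaves needed for a
given nested distance with finitely many stages, and He and Yuan \cite{HY2}
approximate laws of It\^o diffusions by finitely supported laws in adapted
Wasserstein distance. Causality constraints in source coding are studied in
\cite{CH,DO,LZ,NG}. A comparison similar in spirit, between unconstrained
clusterings and those given by decision trees, appears in \cite{DFMR}.
Theorem~\ref{thm:main} assumes no regularity in time, stationarity, or bound
on the number of stages or the dimension. We know of no earlier comparison of
$a_N$ with $e_N$ in this generality, and of no earlier determination of the
adapted rate of the Poisson process. The combinatorial ideas that we borrow
are credited where they are used.

We also draw a consequence for the coefficient approximations of
\cite[Proposition~5.1]{MQ}, where states are compared in $L^2$ and the
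coefficients have fourth moments. For $(p,q)=(2,4)$ we have $\chi=1/3$.
Proposition~\ref{prop:control} shows that this loss occurs in the state error
itself, even if the approximating coefficients may depend on the history and
the law of the state.

Section~2 fixes notation and prepares one tool for the upper bounds and one
for the lower bounds. Section~3 proves the three parts of
Theorem~\ref{thm:main}. Section~4 is devoted to the Poisson process, and
Section~5 to the control application.

\section{Preliminaries}

Throughout, $1\le p<\infty$ is fixed, $\log$ has base $2$, $\ln$ is the natural
logarithm, and $[N]=\{1,\dots,N\}$. Constants $C_p$ depend only on $p$. Other
positive constants $c,C$ may also depend on $q$, $\alpha$, and the process.

\subsection{Step paths, elementary processes, and truncation}
\label{sec:definitions}

Fix $y_0\in\Y$ and put $|y|=d(y,y_0)$. For paths $x,y$ and an interval
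$I\subseteq(0,1]$, write
\[
  d_I(x,y)=\Bigl(\int_Id(x_s,y_s)^p\,ds\Bigr)^{1/p},
  \qquad d_t=d_{(0,t]}.
\]
Values at time $0$ play no role and are omitted.

\begin{definition}
A \emph{step path} is a map $(0,1]\to\Y$ that is constant on each interval
$(t_i,t_{i+1}]$ of a finite partition. A process $Y$ is \emph{elementary} if,
for some deterministic finite partition, it equals a finitely valued
$\F_{t_i}$-measurable random element on each $(t_i,t_{i+1}]$. Its
\emph{scenarios} are its distinct paths. For a progressive process $X$ with
$\|X\|_p<\infty$, set
\[
  e_N(X)=\inf_{c^1,\dots,c^N}\Bigl(\E\min_{i\le N}d_1(X,c^i)^p\Bigr)^{1/p},
  \qquad
  a_N(X)=\inf_Y\bigl(\E\,d_1(X,Y)^p\bigr)^{1/p},
\]
where the $c^i$ are step paths and $Y$ is elementary with at most $N$
scenarios.
\end{definition}

These elementary processes are the approximants of \cite[Theorem~4.5]{MQ}.
Both sequences are nonincreasing, and $e_N\le a_N$. Step paths are dense among
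strongly measurable $p$-integrable paths, so $e_N$ is the usual quantization
error. For a step path $c$, the process $d(X_t,c_t)$ is progressive, and hence
$d_t(X,c)$ is $\F_t$-measurable. We need nothing more about measurability, and
no set-theoretic hypothesis enters.

For $A>0$, let $T_Ay=y$ if $|y|\le A$ and $T_Ay=y_0$ otherwise. Then
\begin{equation}\label{eq:truncation}
  d(x,T_{2A}y)\le\min\{d(x,y),3A\}+|x|\1_{\{|x|>A\}}.
\end{equation}
Indeed, if $|y|\le2A$, the left side is $d(x,y)\le|x|+2A$. If $|y|>2A$, it is
$|x|$, and $|x|\le A$ then implies $d(x,y)\ge A$. Moreover, if $q>p$,
$\|X\|_q\le1$, and $r>0$, then
\begin{equation}\label{eq:tail}
  \bigl\||X|\1_{\{|X|>A\}}\bigr\|_p\le r
  \qquad\text{for }A=r^{-p/(q-p)},
\end{equation}
where $A=1$ if $q=\infty$.

\subsection{A ball-growing lemma}

The next lemma is a form of the region-growing argument from graph algorithms
\cite{Aw}. The idea of following the logarithm of the mass on a geometric
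scale goes back to Seymour \cite{Se}. All balls are closed.

\begin{lemma}\label{lem:ball}
Let $w$ be a measure on a finite pseudometric space $S$ that gives each point
mass at least $2^{-h}$. Let $\gamma>1$, $\tau>0$, and let $K\ge1$ be an
integer with $\gamma^K\ge h$. If $z\in S$ and $w(B(z,2K\tau))\le1/2$, then for
some $s\in\{0,\dots,K-1\}$ the balls
\[
  S^-=B(z,2s\tau),\qquad S^+=B(z,2(s+1)\tau)
\]
satisfy $w(S^+)\le1/2$ and $w(S^+)^\gamma\le w(S^-)$.
\end{lemma}

\begin{proof}
Put $u_s=-\log w(B(z,2s\tau))$. If no $s$ works, then $u_s>\gamma u_{s+1}$
for all $s<K$. This gives $h\ge u_0>\gamma^Ku_K\ge h$, a contradiction.
\end{proof}

\subsection{Killed sign processes}\label{sec:signs}

The examples for Theorem~\ref{thm:main} come from a single construction. Its
data are a countable set of indices $k$, each with an integer \emph{level}
$j_k\ge0$ and a \emph{weight} $v_k>0$, such that $\sum_kv_k<\infty$. Put
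\[
  s_j=\frac j{j+1},\qquad I_j=(s_j,s_{j+1}],\qquad
  V_j=\sum_{k:\,j_k=j}v_k,\qquad
  A_j=\Bigl(\frac{2^jV_j}{|I_j|}\Bigr)^{1/p}.
\]
Choose disjoint left-open, right-closed intervals $J_k\subseteq I_{j_k}$ of
lengths $|I_{j_k}|v_k/V_{j_k}$. Then
\begin{equation}\label{eq:weight}
  A_{j_k}^p|J_k|=2^{j_k}v_k.
\end{equation}
Let $\xi=(\xi_k)$ be independent uniform signs, let $Z$ be integer-valued with
$\PP(Z\ge j)=2^{-j}$ for $j\ge0$, and let $W$ be a Brownian motion, all three
independent. We use $W$ only in Section~\ref{sec:control}. Define
\begin{equation}\label{eq:signs}
  X_t=\sum_kA_{j_k}\,\xi_k\,\1_{\{Z\ge j_k\}}\1_{J_k}(t).
\end{equation}
For $s_j\le t<s_{j+1}$, let $\F_t$ be generated by $\xi$, $Z\wedge j$,
$(W_s)_{s\le t}$, and the null sets, and put $\F_1=\bigvee_{t<1}\F_t$. This
filtration satisfies the usual conditions, $X$ is predictable, and
$\|X\|_p^p=\sum_kv_k$. For $p<q\le\infty$,
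\begin{equation}\label{eq:moment}
  V_j\le C\,2^{-j(1-p/q)}|I_j|\ \text{ for all }j
  \quad\Longrightarrow\quad\|X\|_q<\infty.
\end{equation}
Indeed, the hypothesis gives $A_j\le C2^{j/q}$, and
$\|X\|_q^q=\sum_j2^{-j}|I_j|A_j^q$ for finite $q$.

\begin{lemma}\label{lem:signs}
The process \eqref{eq:signs} has the following properties.
\begin{enumerate}[(a)]
\item Let $\ell_k\ge0$ be integers, all but finitely many zero, and put
$B_z=\{k:j_k\le z<j_k+\ell_k\}$ for integers $z\ge0$. Then
\[
  e_N(X)^p\le\sum_kv_k2^{-\ell_k}
  \qquad\text{for}\quad N\ge1+\sum_{z:\,B_z\ne\varnothing}2^{|B_z|}.
\]
\item Suppose that $m$ of the weights are at least $\delta$. Then
$a_N(X)^p\ge\delta/2$ for $N\le2^{m-1}$, and $a_N(X)^p\ge m\delta/8$ for
$N\le\frac12\ee^{m/8}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), keep in \eqref{eq:signs} only the terms with $k\in B_Z$. The result
has at most $N$ paths, all of them step paths. A nonzero term $k$ is discarded
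exactly when $Z\ge j_k+\ell_k$. By \eqref{eq:weight}, this contributes
$v_k2^{-\ell_k}$ to the $p$th power of the error.

For (b), consider only the $m$ given indices, let $j^*$ be their largest
level, and put $\Q=\PP(\,\cdot\mid Z\ge j^*)$. Let $Y$ be elementary with at
most $N$ scenarios, and let $g_k$ be the sign of $\int_{J_k}Y_t\,dt$, the sign
of $0$ being $1$. On $\{Z\ge j_k,\ g_k\ne\xi_k\}$, Jensen's inequality and
\eqref{eq:weight} give $\int_{J_k}|X_t-Y_t|^pdt\ge2^{j_k}v_k$.

Since $Y$ is elementary, $g_k$ is almost surely a function of
$(\xi,W,Z\wedge j_k)$. On $\{Z\ge j_k\}$ it is therefore a function of
$(\xi,W)$ alone, and independence gives
\[
  \PP(Z\ge j_k,\ g_k\ne\xi_k)=2^{-j_k}\,\Q(g_k\ne\xi_k).
\]
Hence $\|X-Y\|_p^p\ge\delta\,\E_\Q D$, where $D=\#\{k:g_k\ne\xi_k\}$.
Under $\Q$, the $m$ signs are uniform on $\{-1,1\}^m$, while the vector
$(g_k)$ takes at most $N$ values. A union bound over these values and
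Hoeffding's inequality yield
\[
  \Q(D=0)\le N2^{-m},\qquad \Q(D\le m/4)\le N\ee^{-m/8}.
\]
Both claims follow.
\end{proof}

\section{The comparison of adapted and anticipating approximations}

Each of the three subsections proves an upper bound for general processes and
then gives the corresponding example. In the upper bounds, $X$ is a
progressive $\Y$-valued process. Given step paths $c^1,\dots,c^N$, we also
regard $d_I$ as a pseudometric on $[N]$.

\subsection{Power rates under a higher moment}

We first turn $N$ paths into a tree with $2N$ leaves that follows every
trajectory lying near one of them. The two branches at a node are allowed to
overlap, so that the nearby path is never lost. The distinction between light
and heavy children is the device of Sleator and Tarjan \cite{ST}.

\begin{lemma}\label{lem:tree}
Let $N\ge2$, let $c^1,\dots,c^N$ be step paths, and let $r>0$. There is an
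elementary process $Y$ with at most $2N$ scenarios such that
\[
  d_1(X,Y)\le21(\log N)^3r
  \qquad\text{on the event }\bigl\{\min_id_1(X,c^i)\le r\bigr\}.
\]
\end{lemma}

\begin{proof}
Put $h=\log N$, $\gamma=1+1/h$, and $K=\lceil h^2\rceil$. Then $N^\gamma=2N$
and $\gamma^K\ge1+K/h\ge h$. For nonempty $S\subseteq[N]$, the $d_t$-diameter
of $S$ is continuous and nondecreasing in $t$ and vanishes at $0$. Let $t(S)$
be the largest $t\le1$ at which it is at most $5Kr$.

We build a deterministic binary tree whose nodes are labelled by such sets,
with root $[N]$. A node $S$ is a leaf if $t(S)=1$. Otherwise $S$ has two points
at $d_{t(S)}$-distance $5Kr$. The balls of radius $2Kr$ around them are
disjoint, so one of them, with centre $z$ say, contains at most half of $S$.
Apply Lemma~\ref{lem:ball} to $(S,d_{t(S)})$ with the uniform probability and
$\tau=r$, obtaining $s$ and $S^\pm$. Give $S$ the \emph{light} child $S^+$ and
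the \emph{heavy} child $S\setminus S^-$. Both are nonempty proper subsets of
$S$, and
\[
  |S^+|^\gamma+|S\setminus S^-|^\gamma
  \le|S|^{\gamma-1}|S^-|+|S|^{\gamma-1}|S\setminus S^-|=|S|^\gamma.
\]
By induction, the tree has at most $N^\gamma=2N$ leaves. Choose a
representative $\iota(S)\in S$ at each leaf, and let every other node inherit
the representative of its heavy child.

Start at the root. From a node $S$ that is not a leaf, move to the light child
if $d_{t(S)}(X,c^z)\le(2s+1)r$, and to the heavy child otherwise. This gives a
branch $S_0\supset\dots\supset S_m$ with $t(S_0)\le\dots\le t(S_m)=1$. Put
$Y=c^{\iota(S_l)}$ on $(t(S_{l-1}),t(S_l)]$, where $t(S_{-1})=0$. The decision
at $S$ is $\F_{t(S)}$-measurable. Thus $Y$ is elementary for the partition
formed by all the times $t(S)$ and all breakpoints of the $c^i$, and its path
is determined by the leaf reached.

Suppose that $d_1(X,c^i)\le r$ and that $i$ belongs to the current node $S$. A
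move to the light child implies $d_{t(S)}(c^i,c^z)\le2(s+1)r$, and a move to
the heavy child implies $d_{t(S)}(c^i,c^z)>2sr$. Hence $i\in S_l$ for all $l$.
The representative changes only at light moves. These at least halve the
node, so there are at most $h$ of them. They split $(0,1]$ into at most $1+h$
intervals. If $I$ is one of these and $S_l$ is its last node, then
$I\subseteq(0,t(S_l)]$ and $i,\iota(S_l)\in S_l$, so $d_I(Y,c^i)\le5Kr$.
Therefore
\[
  d_1(X,Y)\le r+5Kr(1+h)^{1/p}\le21h^3r.\qedhere
\]
\end{proof}

\begin{theorem}[First comparison]\label{thm:first}
If $p<q\le\infty$ and $\|X\|_q<\infty$, then for all $N\ge2$,
\[
  a_{2N}(X)\le25(\log N)^3\,\|X\|_q^{1-\chi}\,e_N(X)^\chi.
\]
\end{theorem}

\begin{proof}
The case $\|X\|_q=0$ is trivial, so rescale the metric to have $\|X\|_q=1$.
Let $\eta>e_N(X)$ and choose step paths with
$\E\min_id_1(X,c^i)^p\le\eta^p$. Put $r=\eta^\chi$ and take $A$ as in
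\eqref{eq:tail}. The definition of $\chi$ gives $A\eta/r=r$. Let $Y$ be given
by Lemma~\ref{lem:tree}. The event in that lemma fails with probability at
most $(\eta/r)^p$. By \eqref{eq:truncation} and \eqref{eq:tail},
\[
  \|d(X,T_{2A}Y)\|_p\le21(\log N)^3r+3A\eta/r+r\le25(\log N)^3r.
\]
The process $T_{2A}Y$ is elementary with at most $2N$ scenarios. Let
$\eta\downarrow e_N(X)$.
\end{proof}

This proves the upper bound in Theorem~\ref{thm:main}(i). The next example
shows that $\chi$ cannot be increased.

\begin{example}\label{ex:power}
Put $a=\alpha p$ and $\theta=(1-p/q)^{-1}$, so that $\chi=1/(1+\theta)$. In
\eqref{eq:signs}, use two families of indices, each numbered by $k\ge1$:
\begin{itemize}
\item the $k$th index of the first family has level $0$ and weight $2^{-ak}$;
\item the $k$th index of the second has level $j=\lceil ak\rceil$ and weight
$2^{-j/\theta}|I_j|$.
\end{itemize}
Any $u$ consecutive levels carry at most $u/a+1$ indices of the second family.
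In particular, \eqref{eq:moment} gives $\|X\|_q<\infty$.

Let $L$ be a large integer. In the first family take
$\ell_k=\max\{\lceil L-ak\rceil,0\}$. In the second take $\ell_k=L$ at levels
$j\le\theta L$, and $\ell_k=0$ at the other levels. Then
$\sum v_k2^{-\ell_k}\le CL2^{-L}$. The set $B_z$ is empty for
$z\ge(1+\theta)L$, and for every $z$,
\[
  |B_z|\le\frac{(L-z)^+}a+\frac{\min\{z,L\}}a+1=\frac La+1.
\]
By Lemma~\ref{lem:signs}(a), $e_N^p\le CL2^{-L}$ for $N\ge CL2^{L/a}$. Hence
$e_N\le N^{-\alpha+o(1)}$.

On the other hand, $|I_j|=1/((j+1)(j+2))$, so the number of weights that are
at least $2^{-L}$ is
\begin{equation}\label{eq:count}
  m=(1+\theta)L/a+O(\log L).
\end{equation}
By Lemma~\ref{lem:signs}(b), $a_N^p\ge2^{-L-1}$ for $N\le2^{m-1}$. Hence
$a_N\ge N^{-\alpha\chi-o(1)}$. Together with Theorem~\ref{thm:first}, these
two estimates force $e_N=N^{-\alpha+o(1)}$ and $a_N=N^{-\alpha\chi+o(1)}$.
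\end{example}

\subsection{Power rates without a higher moment}

When only $\|X\|_p$ is finite, truncation gives no rate. Instead, we follow
each path $c^i$ only at error levels within a factor $n$ of its own size. The
use of a random order, with its harmonic-sum bound, is familiar from
randomized algorithms for uniform task systems \cite{BLS}.

\begin{theorem}[Second comparison]\label{thm:second}
Let $\|X\|_p<\infty$, and let $N,n\ge2$ be integers. If
$\log M\ge4N\log n\log(Nn)$, then
\[
  a_M(X)\le C_p(\log N)^{1/p}\bigl(e_N(X)+n^{-1/p}\|X\|_p\bigr).
\]
\end{theorem}

\begin{proof}
Let $\eta>e_N(X)$ and choose step paths with
$\E\min_id_1(X,c^i)^p\le\eta^p$. Put
\[
  \lambda_i=\int_0^1|c^i_t|^p\,dt,\qquad
  L_i(t)=\eta^p+\frac{\lambda_i}n+d_t(X,c^i)^p.
\]
Take a grid $0=u_0<\dots<u_m=1$ with $m\le Nn$ such that, for every $i$, the
integral of $|c^i|^p$ over each cell is at most $\lambda_i/n$. Fix an ordering
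of $[N]$. For $0\le j\le m$, let $l_j$ be the least integer with
$\min_iL_i(u_j)\le2^{l_j}$, and let $i_j$ be the first element of
$\{i:L_i(u_j)\le2^{l_j}\}$. On $(u_j,u_{j+1}]$ put
\[
  Y=c^{i_j}\quad\text{if }\lambda_{i_j}>2^{l_j},
  \qquad Y=y_0\quad\text{otherwise}.
\]
On the $\F_{u_j}$-measurable null set where the $L_i(u_j)$ are infinite, put
$Y=y_0$. This process is elementary.

We count its scenarios. The levels $l_j$ are nondecreasing, and while $l_j$ is
constant the set from which $i_j$ is chosen decreases. Hence each pair $(i,l)$
is used on a single, possibly empty, run of consecutive cells. The path of $Y$
is determined by the runs of the pairs with $\lambda_i/n\le2^l<\lambda_i$.
There are at most $N(1+\log n)\le2N\log n$ such pairs and at most $(Nn)^2$
possibilities for each run. Thus $Y$ has at most $M$ scenarios.

Next, let $I$ be the run of a pair $(i,l)$, let $J=(u_j,u_{j+1}]$ be its last
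cell, and write $(i',l')=(i_{j+1},l_{j+1})$. We have $L_i(u_j)\le2^l\le2^{l'}$
and $L_{i'}(u_{j+1})\le2^{l'}$. Consequently,
$d_{I\setminus J}(X,c^i)\le2^{l'/p}$ and
\[
  d_J(X,c^i)\le d_J(X,c^{i'})+(\lambda_{i'}/n)^{1/p}+(\lambda_i/n)^{1/p}
  \le3\cdot2^{l'/p}.
\]
Also $d_I(c^i,Y)\le2^{l/p}$ by the definition of $Y$. Hence
$d_I(X,Y)^p\le5^p2^{l'}$. A given pair arises as $(i',l')$ for at most two
runs, namely the run preceding its own and the final run. Therefore
\[
  d_1(X,Y)^p\le2\cdot5^p\sum_l2^l\nu_l,
  \qquad\nu_l=\#\{i_j:0\le j\le m,\ l_j=l\}.
\]

Now choose the ordering uniformly at random. The levels $l_j$ and the sets
$\{i:L_i(u_j)\le2^{l_j}\}$ do not depend on it. Removing a prescribed element
from a set of size $s$ changes the first element with probability $1/s$.
Performing the removals within a level one at a time, we see that the mean of
$\nu_l$ is at most $\sum_{s\le N}1/s\le1+\ln N$. Let $i^*$ minimize
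$d_1(X,c^i)$. Only levels with $2^l<2L_{i^*}(1)$ occur, so the mean of
$d_1(X,Y)^p$ over orderings is at most $8\cdot5^p(1+\ln N)L_{i^*}(1)$.
Finally,
\[
  \E L_{i^*}(1)\le2\eta^p+n^{-1}(\|X\|_p+\eta)^p.
\]
Some deterministic ordering does at least as well as the average. Letting
$\eta\downarrow e_N(X)$ completes the proof.
\end{proof}

To obtain the upper bound in Theorem~\ref{thm:main}(ii), take
$n=\lceil N^{\alpha p}\rceil$ and, for large $M$, the largest $N$ allowed by
Theorem~\ref{thm:second}. Then $N=(\log M)^{1-o(1)}$ and
$a_M\le N^{-\alpha+o(1)}$. This exponential increase cannot be avoided.

\begin{example}\label{ex:endpoint}
Put $a=\alpha p$ and $g=\lceil2(1+a)\rceil$. In \eqref{eq:signs}, take
$j_k=gk$ and $v_k=k^{-1-a}$ for $k\ge1$. Then $\|X\|_p<\infty$.

Given $m\ge1$, let $\ell_k=\lceil(1+a)\log(m/k)\rceil$ for $k\le m$ and
$\ell_k=0$ for $k>m$. Then $\sum v_k2^{-\ell_k}\le Cm^{-a}$. An index $k$ is
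the least element of $B_z$ for at most $\ell_k$ values of $z$, and for each of
them
\[
  |B_z|\le1+(\ell_k-1)/g\le1+\tfrac12\log(m/k).
\]
It follows that
\[
  \sum_{z:\,B_z\ne\varnothing}2^{|B_z|}
  \le2\sum_{k\le m}\ell_k\sqrt{m/k}\le Cm.
\]
Lemma~\ref{lem:signs}(a) gives $e_N\le CN^{-\alpha}$. The first $m$ weights
are at least $m^{-1-a}$. With $m=\lceil8\ln(2N)\rceil$,
Lemma~\ref{lem:signs}(b) gives $a_N^p\ge m^{-a}/8$, and so
$a_N\ge c(\log N)^{-\alpha}$.
\end{example}

\subsection{Logarithmic rates}

When $e_N$ decays like a power of $\log N$, the factor $(\log N)^3$ in
Theorem~\ref{thm:first} is too large. We use instead a weight on $[N]$ that is
updated only occasionally. Weighted prediction is due to Littlestone and
Warmuth \cite{LW}; it was used for zero-delay coding in \cite{LL}, and
combined with rare random switching in \cite{GVW}. The additional requirement
here is that all the updates together have a short description.

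\begin{lemma}\label{lem:family}
Let $c^1,\dots,c^N$ be step paths, $I$ an interval, and $K\ge1$ an integer.
Let $w$ be a probability on $[N]$ whose point masses are at least $2^{-2^K}$.
Let $\iota$ be the centre of a ball of least radius among the $d_I$-balls in
$[N]$ of mass greater than $1/2$. For each $\tau>0$ there is a family
$\mathcal B$ of nonempty subsets of $[N]$ such that:
\begin{enumerate}[(a)]
\item $w(B)\le1/2$ for $B\in\mathcal B$, and
$\sum_{B\in\mathcal B}w(B)^2\le1$;
\item if a path $x$ satisfies $d_I(x,c^\iota)>5K\tau$, then
$G=\{i:d_I(x,c^i)\le\tau\}$ is empty or contained in a member of $\mathcal B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $z\in[N]$ \emph{far} if $d_I(c^z,c^\iota)>4K\tau$. A far point satisfies
$w(B(z,2K\tau))\le1/2$. Otherwise the ball defining $\iota$ would have radius
at most $2K\tau$ and would meet $B(z,2K\tau)$.

Begin with $S=[N]$. As long as $S$ contains a far point $z$, apply
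Lemma~\ref{lem:ball} at $z$ to the restriction of $w$ to $S$, with $\gamma=2$.
Add $S^+$ to $\mathcal B$ and delete $S^-$ from $S$. The deleted sets are
nonempty and disjoint, so the procedure stops and (a) holds. In (b), every
point of $G$ is far and is therefore deleted at some step. At the first step
at which $S^-$ meets $G$, we still have $G\subseteq S$. As $G$ has diameter at
most $2\tau$, it lies in the corresponding $S^+$.
\end{proof}

\begin{theorem}[Third comparison]\label{thm:third}
Suppose that $\Y$ has diameter at most $1$. Let $N\ge2$ and $0<r\le1/2$, and
put $h=\lceil\log N\rceil$ and $\Lambda=\log(h/r)$. Then
\[
  a_M(X)\le C_p\Lambda\,(e_N(X)+r)
  \qquad\text{whenever }\log M\ge C_p\Lambda^2h.
\]
\end{theorem}

\begin{proof}
Fix step paths $c^1,\dots,c^N$. Put $K=\lceil\log(6h)\rceil\le4\Lambda$ and
$n=\lceil h/r^p\rceil$, and divide $(0,1]$ into $n$ equal blocks. On each block
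$I$ we have $d_I\le n^{-1/p}$. Fix once and for all a choice of $\iota(I,w)$
and of an ordered family $\mathcal B(I,w,\tau)$ in Lemma~\ref{lem:family}.

\emph{The construction.}
The blocks are grouped into successive epochs $l=0,1,\dots,l_*$, where
$R_l=2^lr^p$ and $l_*$ is the first index with $R_{l_*}\ge1$. An epoch begins
with $w$ uniform on $[N]$ and with a counter equal to $0$. On a block $I$ we
put $Y=c^{\iota(I,w)}$. The block is \emph{active} if its epoch $l$ is less
than $l_*$ and $d_I(X,Y)>rn^{-1/p}$. At the end of an active block, let $\tau$
be the integer power of $2$ with
\[
  5K\tau<d_I(X,Y)\le10K\tau,
\]
and put $G=\{i:d_I(X,c^i)\le\tau\}$. If $G\ne\varnothing$, let $B$ be the first
member of $\mathcal B(I,w,\tau)$ containing $G$, and let $b=-\log w(B)\ge1$.
Then, with probability
\[
  \frac{h\tau^p}{R_l\,b}\le\frac h{nr^p}\le1,
\]
make an \emph{update}: replace $w$ by $\frac12w+\frac12w(\,\cdot\mid B)$ and
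add $b$ to the counter. In all other cases nothing changes. When the counter
is at least $5h$, the epoch is completed, and the next block begins a new one.

An epoch has at most $5h$ updates, and an update reduces no point mass by more
than half. All point masses thus remain at least $2^{-6h}$, as
Lemma~\ref{lem:family} requires. In particular, $b\le6h$ and the counter never
exceeds $11h$. We realize the random decisions by $n$ auxiliary independent
uniform variables. For each fixed value of these, $Y$ is elementary.

\emph{The number of scenarios.}
The path of $Y$ is determined by the triples $(I,\tau,B)$ at the updates.
There are at most $2+\log(1/r)$ possible values of $\tau$. In one epoch, the
list of pairs $(I,\tau)$ therefore has at most
\[
  \bigl(1+n(2+\log(1/r))\bigr)^{5h}\le2^{C_p\Lambda h}
\]
possibilities. Fix such a list. By repeated use of Lemma~\ref{lem:family}(a),
the products $\prod w(B)^2$, with $w$ taken just before each update, have sum
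at most $1$ over the possible sequences of sets $B$. Each product is at least
$2^{-22h}$, by the bound on the counter. So there are at most $2^{22h}$ such
sequences. Since $l_*\le C_p\Lambda$, the total number of scenarios is at most
$2^{C_p\Lambda^2h}$.

\emph{The error.}
Fix a path $x$ of $X$ and an index $i$ minimizing $m=d_1(x,c^i)^p$. Write
$\E'$ for expectation over the auxiliary variables. Call an active block
\emph{good} if $d_I(x,c^i)\le\tau$ and \emph{bad} otherwise. Let $b_l^+$ and
$b_l^-$ be the total increments of the counter in the good and the bad blocks
of epoch $l$. An update in a good block has $i\in B$, so it multiplies
$w(\{i\})$ by $(1+2^b)/2\ge2^{b/2}$. Any update multiplies it by at least
$1/2\ge2^{-b}$. This mass starts at $1/N\ge2^{-h}$ and never exceeds $1$, so
\begin{equation}\label{eq:potential}
  b_l^+\le2h+2b_l^-.
\end{equation}

Put $\pi_0=1$, and let $\pi_{l+1}$ be the probability that epoch $l$ is
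completed. Let $m_l$ be the mean of $\sum d_I(x,c^i)^p$ over the blocks of
epoch $l$, so that $\sum_lm_l=m$. Given the earlier random decisions, the mean
increment of the counter in an active block is $h\tau^p/R_l$ if
$G\ne\varnothing$, and $0$ otherwise. Good blocks have $G\ne\varnothing$, and
bad blocks have $\tau<d_I(x,c^i)$. Using \eqref{eq:potential} on the event
that epoch $l$ begins, we obtain, for $l<l_*$,
\[
  \E'b_l^-\le\frac{hm_l}{R_l},\qquad
  \E'\sum_{\substack{I\text{ good}\\ \text{in epoch }l}}\tau^p
  =\frac{R_l}h\,\E'b_l^+\le2R_l\pi_l+2m_l.
\]
If epoch $l$ is completed, then $5h\le b_l^++b_l^-\le2h+3b_l^-$, so
$b_l^-\ge h$. Markov's inequality gives $\pi_{l+1}\le m_l/R_l$, whence
\[
  \sum_{l\le l_*}R_l\pi_l\le r^p+2m.
\]

We can now bound the contributions to $\E'd_1(x,Y)^p$. Good blocks contribute
at most $(10K)^p(2r^p+6m)$, and bad blocks at most $(10K)^pm$. Inactive blocks
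before epoch $l_*$ contribute at most $r^p$. Epoch $l_*$ contributes at most
$\pi_{l_*}\le R_{l_*}\pi_{l_*}\le r^p+2m$. Thus
$\E'd_1(x,Y)^p\le C_p\Lambda^p(r^p+m)$. Integrate with respect to $\PP$, fix
the auxiliary variables by Fubini's theorem, and take the infimum over the
step paths.
\end{proof}

\begin{corollary}\label{cor:log}
Let $\Y$ be any metric space. If $\|X\|_q<\infty$ for some $q>p$ and
$e_N(X)=O((\log N)^{-\alpha})$, then
$a_M(X)=O\bigl((\log\log M)^{1+2\alpha}(\log M)^{-\alpha}\bigr)$.
\end{corollary}

\begin{proof}
Rescale so that $\|X\|_q\le1$. For large $N$, put
$\varepsilon=(\log N)^{-\alpha}$, $A=\varepsilon^{-p/(q-p)}$, and $X'=T_AX$.
By \eqref{eq:tail}, $\|d(X,X')\|_p\le\varepsilon$. By \eqref{eq:truncation},
applying $T_{2A}$ to a step path does not increase its distance from $X'$.
Hence $e_N(X')\le C\varepsilon$ also in the target $\{y:|y|\le2A\}$. Apply
Theorem~\ref{thm:third} to this target, with the metric $d/(4A)$ and
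$r=\varepsilon/(4A)$. Then $\Lambda\le C\log\log N$, and so
\[
  a_M(X)\le C(\log\log N)(\log N)^{-\alpha}
  \qquad\text{if }\log M\ge C(\log\log N)^2\log N.
\]
Given a large $M$, choose $\log N$ comparable to $\log M/(\log\log M)^2$ with
a sufficiently small constant.
\end{proof}

\begin{example}\label{ex:log}
Put $a=\alpha p$. In \eqref{eq:signs}, use one group of indices for each
integer $u\ge1$. Group $u$ has $2^u$ indices at each of the levels
$0,\dots,n_u-1$, where $n_u=\lceil au/2\rceil$. Its weights are equal and sum
to $2^{-au}$. A level $j$ is used by group $u$ only if $au>2j$. Hence
$V_j\le C2^{-2j}$, and $X$ is bounded by \eqref{eq:moment}.

Given $U\ge1$, take $\ell_k=\lceil(1+a)(U-u)\rceil$ in the groups $u\le U$, and
$\ell_k=0$ in the others. Then
\[
  \sum_kv_k2^{-\ell_k}\le C2^{-aU},\qquad
  |B_z|\le\sum_{u\le U}2^u\lceil(1+a)(U-u)\rceil\le C2^U,
\]
and $B_z$ is empty for $z>CU$. Lemma~\ref{lem:signs}(a) gives
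$e_N\le C(\log N)^{-\alpha}$. Applied to group $U$ alone,
Lemma~\ref{lem:signs}(b) gives $a_N^p\ge2^{-aU}/8$ whenever
$n_U2^U\ge8\ln(2N)$. For large $N$, the least such $U$ satisfies
$2^U\le C\log N/\log\log N$. Therefore
$a_N\ge c(\log\log N)^\alpha(\log N)^{-\alpha}$.
\end{example}

This completes the proof of Theorem~\ref{thm:main}.

\section{Adapted approximations of the Poisson process}

For the Poisson process, the rare event is the occurrence of many jumps. An
anticipating approximation may choose the precision of all jump times
according to their total number. An adapted one must fix the precision of each
jump time as the jump occurs.

\begin{theorem}\label{thm:poisson}
Let $X$ be a Poisson process of rate one on $[0,1]$, in its natural
filtration or the completion of it. Let $\mathsf N(\varepsilon)$ and
$\mathsf N_{\rm ad}(\varepsilon)$ be the least $N$ with $e_N(X)\le\varepsilon$
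and with $a_N(X)\le\varepsilon$, respectively. With $L=p\ln(1/\varepsilon)$,
as $\varepsilon\downarrow0$,
\[
  \ln\mathsf N(\varepsilon)\sim\frac{L^2}{4\ln L},\qquad
  \ln\mathsf N_{\rm ad}(\varepsilon)\sim\frac{L^2}{2\ln L}.
\]
In particular,
$\mathsf N_{\rm ad}(\varepsilon)=\mathsf N(\varepsilon)^{2+o(1)}$.
\end{theorem}

For $p=1$ the first formula is \cite[Example~16]{ADSV}, and its extension to
$p>1$ is routine. The contribution here is the second formula. We prove them
together, using conditioning on the jumps and a volume bound as in
\cite{ADSV}, to show where the factor two arises.

\begin{proof}
We start with the upper bounds. Let $J$ be the largest integer with
$J!\le\ee^L$, so that $J\sim L/\ln L$ and $J\ln J\sim L$. For $1\le j\le J$ put
$n_j=\lceil\ee^L/j!\rceil$. Since $\ln j!=j\ln J+O(J)$ for these $j$,
\begin{equation}\label{eq:mesh}
  \ln n_j=L(1-j/J)+o(L)\qquad\text{uniformly in }j\le J.
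\end{equation}
Let $\tau_1<\tau_2<\cdots$ be the jump times, and define
\[
  Y_t=\sum_{j\le J}\1_{\{\lceil n_j\tau_j\rceil/n_j<t\}}.
\]
This process is elementary for the common refinement of the grids of mesh
$1/n_j$, and it has at most $\prod_{j\le J}n_j$ scenarios. Define an
anticipating process $Y'$ in the same way, except that on $\{X_1=k\}$,
$1\le k\le J$, all jump times are rounded up with mesh $1/n_k$, and $Y'=0$
otherwise. It has at most $1+\sum_{k\le J}n_k^k$ paths. By \eqref{eq:mesh},
the natural logarithms of these two bounds are $(\frac12+o(1))JL$ and
$(\frac14+o(1))JL$.

Both processes lie between $0$ and $X$. On $\{X_1=k\}$ with $1\le k\le J$, each
differs from $X$ on a set of times of measure at most $k/n_k$. The $p$th power
of either error is therefore at most
\[
  \sum_{k=1}^J\frac{k^{p+1}}{k!\,n_k}+\sum_{k>J}\frac{k^p}{k!}
  \le C_pJ^{p+2}\ee^{-L}.
\]
Replacing $L$ by $L+(p+3)\ln L$ in the construction removes the prefactor for
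large $L$ and proves both upper bounds.

For the lower bounds, let $Y$ be a random step path with at most $N$ values
and $\|X-Y\|_p^p\le2\ee^{-L}$. Rounding $Y$ to the nearest integer at most
doubles $|X-Y|$, does not increase the number of paths, and preserves
adaptedness. As $|x|\le|x|^p$ for integers $x$, we may assume that
$\E\int_0^1|X_t-Y_t|\,dt\le C_p\ee^{-L}$.

Divide $(0,1]$ into equal consecutive intervals $I_1,\dots,I_m$, with
$m\ge2$. Let $E_j$ be the event that each of $I_1,\dots,I_j$ contains exactly
one jump, so that $\PP(E_j)\ge\ee^{-1}m^{-j}$. Put
\[
  \Q=\PP(\,\cdot\mid E_m),\qquad
  U_j=\int_{I_j}X_t\,dt,\qquad\widehat U_j=\int_{I_j}Y_t\,dt.
\]
Under $\Q$, the $U_j$ are independent and uniform on intervals of length
$1/m$. We always have $\E_\Q|U_j-\widehat U_j|\le\delta_j$ with
$\delta_j=C_pm^m\ee^{-L}$. If $Y$ is adapted, then $U_j-\widehat U_j$ is
$\F_{j/m}$-measurable, and independence of the increments gives
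\[
  \E_\Q|U_j-\widehat U_j|=\E\bigl[|U_j-\widehat U_j|\bigm|E_j\bigr].
\]
In that case we may take the smaller value $\delta_j=C_pm^j\ee^{-L}$.

By Markov's inequality, the bounds $|U_j-\widehat U_j|\le2m\delta_j$ hold
simultaneously with $\Q$-probability at least $1/2$. The vector
$(\widehat U_j)$ has at most $N$ values, so
$\frac12\le N\prod_{j\le m}(4m^2\delta_j)$. Hence
\[
  \ln N\ge mL-\kappa\,m^2\ln m-O(m\ln m),
\]
where $\kappa=1$ in general and $\kappa=1/2$ for adapted $Y$. The choice
$m=\lfloor L/(2\kappa\ln L)\rfloor$ gives
$\ln N\ge(1-o(1))L^2/(4\kappa\ln L)$, as required.
\end{proof}

\section{Applications in non-Markovian control with random coefficients}
\label{sec:control}

In \cite[Proposition~5.1]{MQ}, a random coefficient field with a finite fourth
moment is replaced by elementary fields with Lipschitz sections. The resulting
state error in $L^2(\Omega)$, uniform in time, is bounded by a multiple of a
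coefficient error measured in $L^4$. We examine how many scenarios such a
replacement needs. It suffices to consider one control, no jumps, and the
scalar equation
\begin{equation}\label{eq:state}
  dS_t=X_t\,dW_t,\qquad S_0=0.
\end{equation}
Here the filtration satisfies the usual conditions, $W$ is a Brownian motion
for it, and $X$ is real-valued and predictable with $\|X\|_4<\infty$. The
sections of the coefficient field are constant, so with zero costs the
assumptions (i)--(iii) of \cite[Section~5]{MQ} hold.

The coefficient error is covered directly by Section~3. The weighted supremum
norm used in \cite{MQ} dominates evaluation at the base point, and equals the
absolute value on constant sections. Thus the least $L^4$ coefficient error
with $N$ scenarios is $a_N(X)$ for $p=4$. By Example~\ref{ex:endpoint}, it can
be at least $c(\log N)^{-\alpha}$ although $N$ anticipating scenarios achieve
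$O(N^{-\alpha})$.

The state error needs a separate argument, because an approximating equation
might compensate through its drift or its dependence on the state. By an
\emph{$N$-scenario model} we mean an equation
\[
  d\widehat S_t
  =\widehat b\bigl(\omega,t,\widehat S_{\cdot\wedge t},
     \mathcal L(\widehat S_t)\bigr)\,dt
  +\widehat\sigma\bigl(\omega,t,\widehat S_{\cdot\wedge t},
     \mathcal L(\widehat S_t)\bigr)\,dW_t,
  \qquad\widehat S_0=0,
\]
where $(\widehat b,\widehat\sigma)$ is an elementary process with at most $N$
scenarios. Its values are pairs of real functions on
$C([0,1])\times\mathcal P_2(\R)$ that are Lipschitz for the supremum and
$2$-Wasserstein metrics. No bound is imposed on the Lipschitz constants. Each
model has a unique square-integrable strong solution, by Picard iteration. Let
$\mathcal E_N(X)$ be the infimum of
$(\E\sup_{t\le1}|S_t-\widehat S_t|^2)^{1/2}$ over all these models.

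\begin{proposition}[Optimal exponent of the state error]\label{prop:control}
Let $p=2$ and $\alpha>0$. If $X$ is as in \eqref{eq:state} and
$e_N(X)\le N^{-\alpha+o(1)}$, then $\mathcal E_N(X)\le N^{-\alpha/3+o(1)}$.
There is such a process $X$ with
\[
  e_N(X)=N^{-\alpha+o(1)}\qquad\text{and}\qquad
  \mathcal E_N(X)=N^{-\alpha/3+o(1)}.
\]
\end{proposition}

\begin{proof}
Take $\widehat b=0$ and let $\widehat\sigma$ be an elementary approximation of
$X$. Doob's inequality gives $\mathcal E_N(X)\le2a_N(X)$, and
Theorem~\ref{thm:first} with $q=4$ gives the upper bound.

For the lower bound, use Example~\ref{ex:power} with $(p,q)=(2,4)$, together
with the Brownian motion and filtration of Section~\ref{sec:signs}. Fix an
$N$-scenario model, and freeze its flow of laws $\mathcal L(\widehat S_t)$.
Each scenario then defines an equation with deterministic Lipschitz
coefficients, whose solution $S^i$ is a measurable function of $W$. The left
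endpoint of the first interval on which $(\widehat b,\widehat\sigma)$ differs
from scenario $i$, taken to be $1$ if there is none, is a stopping time. Up to
that time $\widehat S=S^i$, by pathwise uniqueness. Hence $\widehat S$ almost
surely belongs to a set of at most $N$ paths determined by $W$.

Consider the $m$ indices with $v_k\ge2^{-L}$, and suppose that $N\le2^{m-1}$.
Write $\Delta_k$ for the increment over $J_k$, put
$G_k=\Delta_kW/|J_k|^{1/2}$, and let $g_k$ be the sign of
$\Delta_k\widehat S\,\Delta_kW$. On $\{Z\ge j_k\}$ we have
$\Delta_kS=A_{j_k}\xi_k\Delta_kW$. Thus \eqref{eq:weight} gives
\[
  |\Delta_k(S-\widehat S)|^2\ge2^{j_k}v_kG_k^2
  \qquad\text{on }\{Z\ge j_k,\ g_k\ne\xi_k\}.
\]
Since $\widehat S$ is continuous and adapted, $g_k$ is almost surely a function
of $(\xi,W,Z\wedge j_k)$. With $\Q$ as in the proof of
Lemma~\ref{lem:signs}(b), the independence argument given there yields
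\[
  4m\,\E\sup_{t\le1}|S_t-\widehat S_t|^2
  \ge\sum_k\E|\Delta_k(S-\widehat S)|^2
  \ge2^{-L}\,\E_\Q\sum_kG_k^2\1_{\{g_k\ne\xi_k\}}.
\]
Under $\Q$ and conditionally on $W$, the $m$ signs are uniform and the vector
$(g_k)$ has at most $N$ possible values. So some $g_k$ differs from $\xi_k$
with conditional probability at least $1/2$. The $G_k$ are standard normal, and
a union bound gives $\min_k|G_k|\ge1/(2m)$ with probability at least $1/2$.
Consequently,
\[
  \mathcal E_N(X)^2\ge\frac{2^{-L}}{64\,m^3}\qquad\text{for }N\le2^{m-1}.
\]
Here $\theta=2$ and $a=2\alpha$, so \eqref{eq:count} reads
$m=3L/(2\alpha)+O(\log L)$. This proves
$\mathcal E_N(X)\ge N^{-\alpha/3-o(1)}$.
\end{proof}

\begin{remark}[Scope of the bounds]
We have counted whole scenarios, that is, the leaves of the tree describing
the random environment. The lower bounds do not concern the number of nodes in
a recombining lattice, or the smooth approximants of
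\cite[Theorem~4.10]{MQ}, which generally have infinitely many paths.
Proposition~\ref{prop:control} is a statement about states and gives no lower
bound for the error of the optimal value alone. In
Theorem~\ref{thm:main}(i) and~(ii) the exponents are exact, but we have not
optimized the factors contained in the $o(1)$ terms.
\end{remark}

\end{document}
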